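# Robust Multi-Agent Systems with Perfect Recall: Computable Values under Full Observation and Convex, Non-Vanishing Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

When the transition probabilities of a stochastic multi-agent system depend on fixed but unknown parameters, a coalition can learn them during the play, while its opponents may already know them. We ask what one perfect-recall strategy can guarantee against a continuum of such models, without discounting. We assume that states and actions are observed, that the coalition randomizes jointly, and that nonzero transition probabilities are bounded away from zero.

Under these assumptions, the robust value of a release objective is computable to any precision for every semialgebraic uncertainty set. The same holds for until objectives when the set is also convex. In both cases we compute a near-optimal bounded-memory strategy. No rectangularity is needed, and the number of parameters is arbitrary. For semialgebraic sets with a common transition graph, convex or not, we also approximate the most robust strategy, up to arbitrarily small errors in probability and perturbation radius.

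## 1 Introduction

Models of stochastic multi-agent systems are often estimated from data, so their transition probabilities are only known to lie in some set. Berthon, Katoen, Mittelmann and Murano [4] study this uncertainty for Probabilistic Alternating-time Temporal Logic (PATL). They describe it by parameters shared between transitions, and they obtain decidability by bounding the memory of strategies. They argue that bounded memory is a good compromise, and they end by asking for the most robust strategy of a system.

A memory bound leaves a basic question open. If no strategy with $b$ memory states is robust, a larger one might be. Memory matters even under full observation, because transitions seen in one part of the system reveal parameters that govern another part. Can a verifier ever certify that no amount of memory will help?

With discounting, the play can be cut off after a known number of steps. Without it, the unknown model is a hidden state, and reachability values with hidden states are not approximable in general [12]. Nor can we simply replace the parameter space by a fine grid, because the robust value is discontinuous in the uncertainty set (Example 1).

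**Contribution.** We give such certificates when states and actions are observed, the coalition randomizes jointly, and nonzero probabilities are bounded below. Table 1 lists the results.

| Semialgebraic uncertainty set | Release | Until |
|---|---|---|
| Convex | value computable (Thm. 1, Cor. 1) | value computable (Thm. 2, Cor. 1) |
| Arbitrary | value computable (Thm. 1, Cor. 1) | for a common graph, computable up to an arbitrarily small extra perturbation (Cor. 2) |

*Table 1: Perfect-recall robust values, under the three assumptions above. "Computable" means approximable to any given precision.*

For release, one doubly exponential horizon works for all uncertainty sets with a given lower bound on probabilities. For until, the horizon is computable, but we give no elementary bound on it.

The until case is the main result. An adversary that can delay the coalition for a long time must be turned into one that holds it off forever, using a *single fixed* model. We add noise to the model at infinitely many scales. However much the coalition has learned, some noise remains that hides the finer digits of the parameters.

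## 2 Related work

**Bounded memory and rectangular uncertainty.** Besides [4], the complexity of parametric reachability is studied by Junges et al. [11], where strategies may depend on the parameters. He and Parker [10] treat concurrent games with rectangular uncertainty, in which different transition distributions vary independently.

**A continuum of fixed models.** The closest work is by Suilen and Pérez [17]. For discounted one-agent systems with polytopic uncertainty, they show that the exact threshold problem is undecidable and that the value can be approximated. For non-vanishing probabilities, we obtain approximation of until and release values without discounting and with concurrent, informed opponents. Arming et al. [1] study parameter-independent strategies under a given prior.

**Finitely many fixed models.** Multiple-environment MDPs [14] have approximable values, even for parity objectives [5, 6]. These algorithms sample until a model can be excluded and then recurse. They use a positive distance between models, and there is no opponent during the play. Our release proof borrows the pattern of sampling and recursing. Ashok et al. [2] approximate turn-based games with finitely many reachability objectives. Limit values with finitely many hidden types are studied in [15] for recursive games and in [18] for absorbing games.

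**Techniques.** We use the posterior martingale of Aumann and Maschler [3] and the dual viewpoint of De Meyer [7]. Lemma 2 is an incomplete-information counterpart of Solan's perturbation bound [16], proved by a discrete Tanaka-type estimate. Stopping at a random checkpoint, so that further information has little effect, is the device used in correlation rounding [13].

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathrm{TV}$ for total variation distance. Precisions $\varepsilon$ lie in $(0,1)$.

**Stochastic systems.** Fix a coalition, and call the other agents the *adversary*. The finite state set $S$ consists of decision states and chance states.

- At a decision state $s$, the two sides simultaneously choose $a\in A_s$ and $b\in B_s$ from finite sets. The next state is $\delta(s,a,b)$.
- At a chance state $e$, the next state is drawn from a distribution $\theta_e$ on a set $O_e\subseteq S$.

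The vector $\theta=(\theta_e)_e$ is the *kernel*. A fully observable system in the sense of [4] takes this form after inserting a chance state for each state and joint action. The *size* of the system is
$$n=|S|+\sum_s|A_s||B_s|+\sum_e|O_e|(|O_e|+1).$$

**Strategies.** A history records all states and actions so far. A coalition strategy $\sigma$ maps histories to distributions over the coalition's joint actions. Adversary strategies $\tau$ are defined likewise. By Kuhn's theorem, an initial lottery over strategies is equivalent to a strategy. A *bounded-memory* strategy chooses its distribution from the current state and the state of a finite deterministic automaton that reads the transitions.

**Objectives.** After making suitable states absorbing, an until formula asks to reach an absorbing set $T$, and a release formula asks to avoid one. Let $H$ be the hitting time of $T$. For plays starting at $s$, put
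$$g_\sigma(s,\theta)=\inf_\tau\Pr\nolimits_\theta^{\sigma,\tau}(H<\infty),\qquad r_\sigma(s,\theta)=\sup_\tau\Pr\nolimits_\theta^{\sigma,\tau}(H<\infty).$$
A superscript $\le N$ replaces the probability by $\Pr(H\le N)$. A superscript $\lambda$ replaces it by $\mathbb E(1-\lambda)^H$. Clearly
$$\mathbb E(1-\lambda)^H\le\Pr(H\le N)+(1-\lambda)^N. \tag{1}$$
The adversary's strategy space is compact, so $g_\sigma^{\le N}$ increases to $g_\sigma$. In particular, $g_\sigma$ is Borel in $\theta$.

## 4 Robustness

An *uncertainty set* is a nonempty set $\Theta$ of kernels. It is *$\pi$-separated*, for a rational $\pi\in(0,1]$, if every entry of every kernel is $0$ or at least $\pi$. In a convex $\pi$-separated set, all kernels have the same support. After deleting unused edges, all their entries are therefore at least $\pi$.

A parametric system defines a semialgebraic set $\Theta$, given by a formula with rational coefficients. This set is convex if the probabilities are affine in the parameters and the admissible valuations form a convex set. The parametric river example of [4] is convex and $1/4$-separated.

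**Definition 1.** The *robust values* at an initial state $s_0$ are
$$\mathrm{val}^{\mathbf U}(\Theta)=\sup_\sigma\inf_{\theta\in\Theta}g_\sigma(s_0,\theta),\qquad \mathrm{val}^{\mathbf R}(\Theta)=\sup_\sigma\inf_{\theta\in\Theta}\bigl(1-r_\sigma(s_0,\theta)\bigr).$$
A subscript $N$ denotes the $N$-step version.

**Remark 1.** One strategy must work for all kernels, and the adversary knows the kernel. This is the notion of robust strategy that motivates [4]. The formal model-checking problem of [4] instead lets the strategy depend on the valuation.

**Example 1 (Two coins).** There is one agent, and there are two coins with biases $x$ and $y$. A fair lottery selects one of two branches.

- In the first, the second coin is tossed twice, and the agent wins if the results differ.
- In the second, the agent may toss the first coin as often as it likes. It wins by then predicting one toss of the second coin.

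For $0\le\gamma\le1/4$, let $\Theta_\gamma$ be the segment given by $y\in[1/4,3/4]$ and $x=1/2+\gamma y$. If $\gamma>0$, the agent can learn $y$, and the value is
$$\min_y\tfrac12\bigl(2y(1-y)+\max(y,1-y)\bigr)=\tfrac12.$$
If $\gamma=0$, a uniform guess is optimal and the value is $7/16$. So the value is discontinuous in $\Theta$, and no horizon depending only on $n$, $\pi$ and the precision suffices for until.

## 5 Robust Model Checking with Perfect Recall

Omitted proofs are in the appendix.

### 5.1 Removing the error per step

Discounted values satisfy the undiscounted optimality inequalities up to a small error per step. Our first tool prevents these errors from accumulating.

An *arena* has a state set $S$, with some states marked terminal. At a nonterminal state $s$, a *challenge* $a$ is chosen, an *outcome* $o$ is drawn, and the play moves to $\delta(s,a,o)$. There are at most $n$ states and at most $n$ triples $(s,a,o)$.

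A *plan* has an arbitrary set of *contexts*, with a vector $z(c)\in[0,1]^S$ for each context $c$. For each nonterminal $s$ and each $c$, it specifies an outcome distribution $y_{s,c}$ and new contexts $c^{s,a,o}$. Put $X(s,c)=z_s(c)$. A function $f(s,c)$ is *$\lambda$-excessive* if, for all nonterminal $s$ and all $c,a$,
$$\sum_o y_{s,c}(o)\,f\bigl(\delta(s,a,o),c^{s,a,o}\bigr)\le f(s,c)+\lambda.$$

Fix $0<\kappa\le1/(200n^2)$, and put $D=5^{3n+1}$. In context $c$, each triple has three *gauges*:

- its probability $y_{s,c}(o)$;
- its shift $\|z(c^{s,a,o})-z(c)\|_\infty$;
- its slope $|z_{\delta(s,a,o)}(c)-z_s(c)|$.

There are at most $3n$ gauges. Hence there is a largest $\alpha\in\{\kappa^{5^i}:0\le i\le3n\}$ such that no gauge lies in $(\alpha^5,\alpha)$. Call a gauge *small* if it is at most $\alpha^5$. Otherwise it is at least $\alpha$.

An outcome is *significant* if its probability is not small. A challenge is *quiet* if all significant outcomes have small shift.

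The *trimmed plan* acts at $(s,c)$ as follows. If no challenge is quiet, it follows the original plan. Otherwise it conditions $y_{s,c}$ on the significant outcomes. It then keeps $c$ if the challenge is quiet, and moves to $c^{s,a,o}$ if not. Two properties are immediate.

- **(T1)** If all outcomes at a state have probability at least $\kappa$, trimming leaves these probabilities unchanged. Their values have no influence on the rest of the trimmed plan.
- **(T2)** If $c^{s,a,o}$ does not depend on $a$, then at $(s,c)$ the trimmed plan either equals the original plan or always keeps $c$.

**Lemma 1.** *Suppose that $X$ and all $X-z_u$, for $u\in S$, are $\kappa^D$-excessive. However the challenges are chosen, the trimmed plan has the following properties.*

1. *The expected number of context changes is at most $\kappa^{-D}$.*
2. *Let $h$ map contexts to $[0,1]$, and let $f=X+h$ be $\kappa^D$-excessive. The expected value of $f$ at the first terminal state, counted as $0$ if none is reached, exceeds its initial value by at most $\kappa$.*

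The bounds do not depend on the set of contexts, which will be infinite-dimensional in both applications.

### 5.2 Release

**Theorem 1.** *For a system of size $n$ and given $\varepsilon,\pi$, there is an explicit*
$$N=\bigl(n/(\varepsilon\pi)\bigr)^{2^{O(n^2)}}$$
*with the following property. For every strategy $\sigma$, there is a strategy $\sigma'$ with at most $(n+1)^N$ memory states such that*
$$r_{\sigma'}(s_0,\theta)\le r_\sigma^{\le N}(s_0,\theta)+\varepsilon$$
*simultaneously for all kernels $\theta$ with entries in $\{0\}\cup[\pi,1]$. Consequently, every $\pi$-separated $\Theta$ satisfies*
$$\mathrm{val}^{\mathbf R}_N(\Theta)-\varepsilon\le\mathrm{val}^{\mathbf R}(\Theta)\le\mathrm{val}^{\mathbf R}_N(\Theta).$$

A doubly exponential horizon is necessary even for a single known kernel [9].

### 5.3 Until

**The fault game.** Let $\eta\in[0,1/2]$, and modify each chance state $e$ as follows. The coalition names a state $a\in O_e$. With probability $\eta$, a public *fault* $\bot$ occurs and the play moves to $a$. With probability $(1-\eta)\theta_e(o)$, the outcome is $o$ and the play moves to $o$.

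Draw $\theta$ from a Borel prior $\mu$ and tell it only to the adversary. Define
$$U_\lambda(s,\mu)=\sup_\sigma\int\inf_\tau\mathbb E_\theta^{\sigma,\tau}(1-\lambda)^H\,d\mu(\theta)$$
in the fault game, and write $V_\lambda$ for the case $\eta=0$. We use three standard facts.

**(F1)** The function $U_\lambda(s,\cdot)$ is a supremum of integrals of $[0,1]$-valued, $(n/\lambda)$-Lipschitz functions. It is therefore Borel, satisfies Jensen's inequality, and is $1$-Lipschitz for $\mathrm{TV}$. It increases as $\lambda$ decreases.

**(F2)** Outside $T$,
$$U_\lambda(s,\mu)=(1-\lambda)\inf_{(y_\theta)}\max_a\sum_b\bar y(b)\,U_\lambda(\delta(s,a,b),\mu^b),$$
$$U_\lambda(e,\mu)=(1-\lambda)\Bigl[(1-\eta)\sum_o\bar\theta_e(o)\,U_\lambda(o,\mu^o)+\eta\max_{a\in O_e}U_\lambda(a,\mu)\Bigr].$$
Here $(y_\theta)$ is a Borel family of mixed actions, bars denote $\mu$-averages, and $\mu^b,\mu^o$ are posteriors.

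**(F3)** The infimum of $V_\lambda(s,\mu)$ over finitely supported priors on $\Theta$ equals $\sup_\sigma\inf_{\theta\in\Theta}g^\lambda_\sigma(s,\theta)$.

The Lipschitz bound in (F1) follows by coupling, since a play killed with probability $\lambda$ per step has expected length at most $1/\lambda$. For the other facts, recall the minimax theorem [8]: supremum and infimum commute for a biaffine function on two convex sets, if the maximizer's set is compact and the function is continuous on it. It applies to the coalition's mixed strategies under discounting. This gives (F3), and it gives $U_\lambda=\inf_{(\tau_\theta)}\sup_\sigma$. Conditioning on the first step then gives (F2).

Faults could be very valuable to the coalition, since there are up to $\eta/\lambda$ of them in expectation. In fact their value grows only logarithmically with the horizon.

**Lemma 2.** *Let $0<\lambda\le1/2$, and let $\mu$ be carried by kernels with all entries at least $\pi$. Then*
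$$U_\lambda(s,\mu)\le V_\lambda(s,\mu)+\frac{32n\eta}{\pi}\bigl(1+\ln(1+1/\lambda)\bigr).$$

**Smoothing.** Fix a kernel $\theta^\circ$ with all entries at least $\pi$, and write $[x]=(1-\eta)x+\eta\theta^\circ$. A *direction* is a vector $\xi=(\xi_e)_e$ in which each $\xi_e$ has sum zero.

Let $L$ be a linear space of directions and let $q\ge2$ be an integer. A prior $\mu$ and a direction $\xi_0$ are *$(L,q)$-admissible* if:

- $\mu$ is carried by a translate of $L$;
- $\mu$-almost surely, all entries are at least $\pi/2+1/q$;
- $|\xi_0|+1/q\le\eta\pi$.

**Lemma 3.** *For all $L$ and $\varepsilon$, there is an integer $C\ge1$, independent of $\eta$ and $q$, with the following property. For all $\eta\in(0,1/2]$ and $q\ge2$, there is a probability measure $\nu$ on $\{\xi\in L:|\xi|\le1/q\}$ such that*
$$\iint g_\sigma\bigl(s,[\theta+\xi_0+\xi]\bigr)\,d\mu(\theta)\,d\nu(\xi)\le U_{q^{-C}}(s,\mu)+\varepsilon$$
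*for all $s$, all $\sigma$ and all $(L,q)$-admissible $(\mu,\xi_0)$. One can compute $C$ from the system, $\pi$, $\varepsilon$ and an algebraic basis of $L$.*

Lemma 3 needs a horizon that is polynomial in the inverse noise level. Lemma 2 charges only for the logarithm of that horizon. Together they give the main result.

**Theorem 2.** *Let $\mathcal K$ be a nonempty convex semialgebraic set of kernels with all entries at least $\pi$. Given rationals $\varepsilon,\eta_0>0$, one can compute $\eta\in(0,\eta_0]$ and $N$ such that every nonempty $\Theta\subseteq\mathcal K$ satisfies*
$$\mathrm{val}^{\mathbf U}\bigl((1-\eta)\Theta+\eta\mathcal K\bigr)\le\mathrm{val}^{\mathbf U}_N(\Theta)+\varepsilon.$$
*In particular,*
$$\mathrm{val}^{\mathbf U}_N(\mathcal K)\le\mathrm{val}^{\mathbf U}(\mathcal K)\le\mathrm{val}^{\mathbf U}_N(\mathcal K)+\varepsilon.$$

*Proof.* By real quantifier elimination, compute the direction space $L$ of the affine hull of $\mathcal K$. Also compute a point $\theta^\circ$ and an integer $c_0\ge2/\pi$ such that $\theta^\circ+\xi\in\mathcal K$ whenever $\xi\in L$ and $|\xi|\le1/c_0$.

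Take $C$ from Lemma 3 for $\varepsilon/3$. Put $\eta=c_0/q$ and $\lambda=q^{-C}$. Choose $q$ so large that $\eta\le\min(\eta_0,1/2)$ and the error in Lemma 2 is at most $\varepsilon/3$. This is possible because that error is $O((\log q)/q)$.

Let $\mu$ be a finitely supported prior on $\Theta$. Then $(\mu,0)$ is $(L,q)$-admissible. For $\theta\in\Theta$ and $\xi\in L$ with $|\xi|\le1/q$,
$$[\theta+\xi]=(1-\eta)\theta+\eta\Bigl(\theta^\circ+\tfrac{1-\eta}{\eta}\xi\Bigr)\in(1-\eta)\Theta+\eta\mathcal K.$$
Lemmas 3 and 2 therefore give
$$\mathrm{val}^{\mathbf U}\bigl((1-\eta)\Theta+\eta\mathcal K\bigr)\le V_\lambda(s_0,\mu)+2\varepsilon/3.$$
Take the infimum over $\mu$. Then apply (F3) and (1), choosing $N$ with $(1-\lambda)^N\le\varepsilon/3$. The last claim follows from $(1-\eta)\mathcal K+\eta\mathcal K=\mathcal K$. ∎

### 5.4 Algorithms

**Corollary 1.** *Let $\Theta$ be semialgebraic and $\pi$-separated. Consider a release objective, or an until objective with $\Theta$ convex. Given a rational $\varepsilon$, one can compute a rational $v$ and a bounded-memory strategy that guarantees $v$ on $\Theta$, such that no strategy guarantees more than $v+\varepsilon$.*

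*Proof.* For until, take $N$ from Theorem 2 with precision $\varepsilon/2$. An $N$-step strategy has finitely many real coordinates, and the adversary has finitely many pure $N$-step strategies. So the existence of an $N$-step strategy that guarantees $v$ on $\Theta$ is a first-order sentence over the reals. Bisection and quantifier elimination give $v$ and a witness with algebraic probabilities.

For release, take the memory bound from Theorem 1 with precision $\varepsilon/2$, and enumerate the memory automata. For each automaton, choice of action probabilities and kernel, the adversary faces a finite MDP. Its reachability value is at most $1-v$ exactly when the Bellman inequalities have a nonnegative supersolution with initial value at most $1-v$. The question is again first-order. ∎

Suppose that $\Theta$ is convex, semialgebraic and $\pi$-separated, and read each PATL coalition operator as asking for one strategy that works on all of $\Theta$. Corollary 1 gives a bottom-up model-checking procedure. Upper thresholds are handled by negating the path formula, and next formulas have a finite horizon. The procedure terminates with the correct answer whenever no robust value that it meets equals its threshold exactly.

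## 6 Application: The Most Robust Strategy

Let $\Theta$ be semialgebraic, not necessarily convex, with all entries at least $\pi$. Let $\Theta^\rho$ contain the kernels on the same edges that are within $\rho$, entry by entry, of a member of $\Theta$. Fix an until or release objective, a rational threshold $d$ and a rational $\bar\rho<\pi$. Define
$$\rho^*=\sup\{\rho\in[0,\bar\rho]:\text{some strategy guarantees }d\text{ on }\Theta^\rho\}.$$

**Corollary 2.** *Let $\varepsilon,\gamma>0$ be rational.*

1. *For each rational $\rho\in[0,\bar\rho]$, one can compute a rational $v_\rho\ge\mathrm{val}(\Theta^{\rho+\gamma})-\varepsilon$ and a bounded-memory strategy that guarantees $v_\rho$ on $\Theta^\rho$.*
2. *If $\rho^*>\gamma$, one can compute a radius $\rho\ge\rho^*-2\gamma$ and a bounded-memory strategy that guarantees $d-\varepsilon$ on $\Theta^\rho$.*

*Proof.* For release, part 1 follows from Corollary 1. For until, let $\mathcal K$ contain all kernels with entries at least $\pi-\bar\rho$. Then $\Theta^\rho\subseteq\mathcal K$ and $(1-\eta)\Theta^\rho+\eta\mathcal K\subseteq\Theta^{\rho+\eta}$. Apply Theorem 2 with $\eta_0=\gamma$, and solve the $N$-step problem as in Corollary 1.

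For part 2, compute $v_\rho$ for all multiples $\rho$ of $\gamma$ in $[0,\bar\rho]$. Return the largest one with $v_\rho\ge d-\varepsilon$. The largest multiple with $\rho+\gamma<\rho^*$ passes this test, and it is at least $\rho^*-2\gamma$. ∎

## 7 Conclusion

For fully observable systems with joint randomization and convex, non-vanishing uncertainty, a computable amount of memory comes within any prescribed error of perfect recall. For release, convexity is not needed.

The proofs do not cover vanishing probabilities, agents that must randomize independently, or until objectives over nonconvex sets without the extra perturbation. We also do not know whether the horizon in Theorem 2 can be made elementary.

## References

1. S. Arming, E. Bartocci, K. Chatterjee, J.-P. Katoen, A. Sokolova. Parameter-independent strategies for pMDPs via POMDPs. QEST 2018.
2. P. Ashok, K. Chatterjee, J. Křetínský, M. Weininger, T. Winkler. Approximating values of generalized-reachability stochastic games. LICS 2020.
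3. R. Aumann, M. Maschler. *Repeated Games with Incomplete Information.* MIT Press, 1995.
4. R. Berthon, J.-P. Katoen, M. Mittelmann, A. Murano. Verification of robust multi-agent systems. AAMAS 2026; arXiv:2602.13405.
5. B. Bordais, J.-F. Raskin. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938.
6. K. Chatterjee, L. Doyen, J.-F. Raskin, O. Sankur. The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960.
7. B. De Meyer. Repeated games, duality and the central limit theorem. *Math. Oper. Res.* 21, 1996.
8. K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 1953.
9. K. A. Hansen, R. Ibsen-Jensen, P. B. Miltersen. The complexity of solving reachability games using value and strategy iteration. arXiv:1007.1812.
10. A. Y. He, D. Parker. Robust verification of concurrent stochastic games. arXiv:2601.12003.
11. S. Junges, J.-P. Katoen, G. A. Pérez, T. Winkler. The complexity of reachability in parametric Markov decision processes. *J. Comput. Syst. Sci.* 119, 2021.
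12. O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.* 147, 2003.
13. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
14. J.-F. Raskin, O. Sankur. Multiple-environment Markov decision processes. FSTTCS 2014.
15. D. Rosenberg, N. Vieille. The maxmin of recursive games with incomplete information on one side. *Math. Oper. Res.* 25, 2000.
16. E. Solan. Continuity of the value of competitive Markov decision processes. *J. Theoret. Probab.* 16, 2003.
17. M. Suilen, G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698.
18. B. Ziliotto. Mertens conjectures in absorbing games with incomplete information. *Ann. Appl. Probab.* 34, 2024.

## A Appendix

### A.1 Proof of Lemma 1

Write $\beta=\alpha^5$ for the current context, so that $\beta\ge\kappa^D$. Call a step *idle* if its challenge is quiet and all significant outcomes have small slope. Call it *busy* otherwise. Only busy steps can change the context.

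Let $\mathcal H$ consist of $X$ and the functions $X-z_u$. Let $f$ be in $\mathcal H$, or be the function $X+h$ of part 2. Then $f-X$ depends only on the context, and the range of $f$ lies in an interval of length $2$.

**Busy steps.** Conditioning on the significant outcomes changes their law by at most $n\beta$ in total variation. If the context is updated, then $\mathbb E\Delta f\le\beta+2n\beta$. If it is kept, then $\Delta f=\Delta X$, and the new value of $X$ is within $\beta$ of the planned one. In both cases, given the past and the challenge,
$$\mathbb E\Delta f\le3n\beta. \tag{2}$$

If the challenge is not quiet, some $z_u$ changes by at least $\alpha$ with probability at least $\alpha$. If it is quiet, the same holds for $X$. So, with probability at least $\alpha$, some member of $\mathcal H$ changes by at least $\alpha/2$. Define
$$\Psi=\sum_{f\in\mathcal H}(1-f)^2\in[0,5n].$$
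Expand the squares, and use (2) together with $0\le1-f\le2$. This gives
$$\mathbb E\Delta\Psi\ge\alpha^3/4-24n^2\beta.$$

**Idle runs.** During consecutive idle steps, the context is constant. Erasing loops leaves a path of at most $n$ edges, each of small slope. Over the whole run, each $f$ therefore changes by at most $n\beta$, and $\Psi$ changes by at most $8n^2\beta$.

**Summation.** Consider the play up to a fixed time, stopped at terminal states. Charge each maximal idle run to the next busy step, which has the same context. At most one run remains uncharged, and for it $\beta\le\kappa^5$. Since $\alpha^3/4-32n^2\alpha^5\ge\alpha^3/8$, we obtain
$$\mathbb E\sum_{\text{busy}}\alpha^3\le8(5n+1)\le48n.$$
As $\alpha\ge\kappa^{D/5}$, the expected number of busy steps is at most $48n\kappa^{-3D/5}\le\kappa^{-D}$. The expected increase of $f$ is at most
$$4n\,\mathbb E\sum_{\text{busy}}\beta+n\kappa^5\le192n^2\kappa^2+n\kappa^5\le\kappa.$$
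Let the time tend to infinity, using $X+h\ge0$ for part 2. ∎

### A.2 Proof of Theorem 1

Put $\varepsilon'=\varepsilon/(6(n+1))$ and $m_0=0$. Define
$$\kappa_k=\frac{\varepsilon'\pi}{200n^2(nm_k+1)},\qquad \lambda_k=\frac{\kappa_k^D}{3},\qquad m_{k+1}=\Bigl\lceil\frac{4n^2}{\varepsilon'\pi\lambda_k}\Bigr\rceil^2.$$
The sequence $\lambda_k$ decreases.

The new strategy works in phases with decreasing index $k$. Phase $k$ starts with a state $s$, a strategy $\sigma$ and a $\pi$-separated set $\Theta'$. Exactly $k$ chance states are *unknown*. At every other chance state, the members of $\Theta'$ have the same support and are within $\lambda_k$ of each other in $\ell^1$. Initially all chance states are unknown, and $\Theta'$ contains all kernels with entries in $\{0\}\cup[\pi,1]$.

A play *fails* if it reaches $T$ or if the true kernel is removed from $\Theta'$. We prove by induction on $k$ that, for every true kernel $\theta\in\Theta'$ and every adversary,
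$$\Pr(\text{failure})\le r^{\lambda_k}_\sigma(s,\theta)+2(k+1)\varepsilon'. \tag{3}$$

**The plan.** Write $\lambda=\lambda_k$. Contexts are functions $w:\Theta'\to[0,1]$, read as risk budgets. Put
$$z_u(w)=\inf_{\tilde\sigma}\sup_{\theta'\in\Theta'}\bigl(r^\lambda_{\tilde\sigma}(u,\theta')-w(\theta')\bigr)^+.$$
Mixing strategies shows that $z_u$ is convex. Moreover, if $w'\le w+x$ for a constant $x\ge0$, then $z_u(w')\ge z_u(w)-x$.

For each $s\notin T$ and each $w$, select a strategy $\tilde\sigma$ with
$$r^\lambda_{\tilde\sigma}(s,\cdot)\le w+z_s(w)+\lambda.$$
Play its first move. After the transition to a state $s'$, the new context is $w'=r^\lambda_{\tilde\sigma'}(s',\cdot)$, where $\tilde\sigma'$ is the continuation of $\tilde\sigma$. Thus $X(s',w')=0$. The initial context is $r^\lambda_\sigma(s,\cdot)$.

In the arena, $T$ and the unknown states are terminal. At a decision state, the challenge is the adversary's action and the outcome is the coalition's action. At a known chance state $e$, there is one challenge. The outcomes form the common support and follow the true distribution $\theta_e$.

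The one-step equation for $r^\lambda$ gives, for every challenge and pointwise on $\Theta'$,
$$\mathbb Ew'\le w+X(s,w)+3\lambda. \tag{4}$$
The three errors come from the choice of $\tilde\sigma$, from the discount, and from replacing $\theta'_e$ by $\theta_e$. By convexity,
$$\mathbb Ez_u(w')\ge z_u(w)-X(s,w)-3\lambda.$$
Hence $X$, all $X-z_u$, and $f(s,w)=X(s,w)+w(\theta)$ are $\kappa_k^D$-excessive.

The coalition follows the plan trimmed with $\kappa_k$. By (T1), it can do so without knowing $\theta$. At unknown states it uses the untrimmed update. There, (4) still holds in the coordinate $\theta$, so $f$ increases by at most $3\lambda$ in expectation.

**Ending a phase.** The phase ends on reaching $T$, where $f\ge1$. It also ends once some unknown state $e$ has been sampled $m_k$ times within the phase. Lemma 1 is thus applied at most $nm_k+1$ times. The expected final value of $f$, counted as $0$ if the phase never ends, is at most
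$$r^\lambda_\sigma(s,\theta)+(nm_k+1)(\kappa_k+3\lambda)\le r^\lambda_\sigma(s,\theta)+\varepsilon'.$$
This proves (3) for $k=0$.

Suppose that the phase ends by sampling $e$. Keep only the kernels whose distribution at $e$ has the empirical support and lies within $\lambda_{k-1}/2$ of the empirical distribution in $\ell^1$. By Markov's inequality and a union bound, the true kernel is removed with probability at most
$$n\Bigl(\frac{2\sqrt{n/m_k}}{\lambda_{k-1}}+n(1-\pi)^{m_k}\Bigr)\le\varepsilon'.$$
Behavior after its removal is irrelevant.

Declare $e$ known, and start phase $k-1$ with the last continuation $\tilde\sigma'$. Since $\lambda_{k-1}\ge\lambda_k$, its risk $r^{\lambda_{k-1}}_{\tilde\sigma'}$ at the true kernel is at most the final value of $f$. The induction hypothesis now gives (3).

**Memory.** The internal data of the strategy change only when the context changes or an unknown state is sampled. By Lemma 1, the expected number of changes before failure is at most
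$$\sum_{k\le n}(nm_k+1)(\kappa_k^{-D}+1)\le\lambda_n^{-2}.$$
Stop updating after $N=\lceil3\lambda_n^{-2}/\varepsilon\rceil$ changes. This adds at most $\varepsilon/3$ to the risk. The internal data are determined by the list of transitions at which they changed, so $(n+1)^N$ memory states suffice.

The error in (3) is at most $\varepsilon/3$, and so is the error in (1). Finally,
$$1/\lambda_k\le\bigl(n/(\varepsilon\pi\lambda_{k-1})\bigr)^{O(D)},$$
which gives the stated bound on $N$. ∎

### A.3 Proof of Lemma 2

Put $G=1+\ln(1+1/\lambda)$. By the minimax theorem, it suffices to answer a fixed adversary strategy $(\tau_\theta)$ in the game without faults.

Realize the discount by killing the play with probability $\lambda$ at each step, and stop the play at $T$. All sums below run over its lifetime, whose expectation is at most $1/\lambda$. Let $p_t$ be the posterior of $\theta$. Put $X_t=U_\lambda(s_t,p_t)$, with $X_t=0$ after killing, and put
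$$Z_t^u=U_\lambda(u,p_t)-X_t\in[-1,1].$$
Write $\mathbb E_t$ for expectation given the history. Let $d_t=(X_t-\mathbb E_tX_{t+1})^+$ and $\Lambda=\mathbb E\sum_td_t<\infty$.

At decision states, (F2) lets the coalition choose an action with $d_t=0$. Its payoff is the expected final value of $X$, which is at least $U_\lambda(s,\mu)-\Lambda$. It remains to bound $\Lambda$.

At a chance state $e$, (F2) gives
$$X_t\le(1-\eta)\mathbb E_tX_{t+1}+\eta\max_{u\in O_e}U_\lambda(u,p_t).$$
Each $u\in O_e$ is the next state with probability at least $\pi/2$. Therefore
$$d_t\le2\eta\max_{u\in O_e}|Z^u_t|\le\frac{4\eta}{\pi}\sum_u\mathbb E_t\bigl[|Z^u_t|\,\mathbf 1\{s_{t+1}=u\}\bigr]. \tag{5}$$

The expected total absolute drift of $X$ is at most $1+2\Lambda$. By (F1), $U_\lambda(u,p_t)$ is a submartingale in $[0,1]$. So the expected total absolute drift of $Z^u$ is at most $2+2\Lambda$.

The function $\varphi(x)=|x|\ln(1+|x|/\lambda)$ is convex. On $[-1,1]$, it satisfies $0\le\varphi\le G$ and $|\varphi'|\le G$. Hence the nonnegative terms
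$$\varphi(Z^u_{t+1})-\varphi(Z^u_t)-\varphi'(Z^u_t)(Z^u_{t+1}-Z^u_t)$$
have expected sum at most $G(3+2\Lambda)$. If $s_{t+1}=u$, then $Z^u_{t+1}=0$, and the term equals
$$\frac{|Z^u_t|^2}{\lambda+|Z^u_t|}\ge|Z^u_t|-\lambda.$$
It follows that
$$\mathbb E\sum_t|Z^u_t|\,\mathbf 1\{s_{t+1}=u\}\le G(4+2\Lambda).$$
With $x=n\eta G/\pi$, inequality (5) yields $\Lambda\le16x+8x\Lambda$. If $x\le1/16$, then $\Lambda\le32x$. Otherwise the lemma is trivial. ∎

### A.4 Proof of Lemma 3

We use induction on $\dim L$. We may assume $1/q\le\eta$, since otherwise no pair is admissible. Put $\varepsilon'=\varepsilon/5$.

Call a chance state $e$ *active* if $\xi_e\ne0$ for some $\xi\in L$. Let $\mathcal E$ be the set of active states, and let $k=|\mathcal E|$. For $W\subseteq\mathcal E$, put
$$L_W=\{\xi\in L:\xi_e=0\text{ for all }e\in\mathcal E\setminus W\}.$$
By linear algebra, we can compute a constant $c_L$ such that
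$$\operatorname{dist}(\Delta,L_W)\le c_L\sum_{e\in\mathcal E\setminus W}|\Delta_e|\qquad(\Delta\in L,\ W\subseteq\mathcal E). \tag{6}$$

If $W\ne\mathcal E$, then $\dim L_W<\dim L$. Let $C'$ be the largest exponent given by the induction hypothesis for these spaces and $\varepsilon'$. By (F1), it works for all of them.

In the base case $L=\{0\}$, we take $\xi=0$ and there are no checkpoints. Step 3, with $M=0$ and the corresponding conditions on $\kappa$ and $\lambda$, is then the whole proof.

**Step 1: The noise.** Put $K=C'+6$. For $j\ge1$, define
$$m_j=q^{c_1K^j},\qquad \rho_j=m_j^{-2},\qquad \lambda_j=\rho_j^{C'}.$$
Choose the integer $c_1$, independently of $q\ge2$, so large that
$$2^{k+2}knq\sum_j\frac1{m_j}\le\varepsilon',\qquad 8knc_L\sum_j\frac1{m_j}\le1. \tag{7}$$

For every $j\ge1$, draw the following *components* independently.

- For each $W\subseteq\mathcal E$, draw a *mask* $\zeta_{W,j}$ uniformly from the ball of radius $\rho_j$ in $L_W$.
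- For each $W\subsetneq\mathcal E$, draw $\xi_{W,j}$ from the measure given by the induction hypothesis for $L_W$ and $\varepsilon'$, with $1/\rho_j$ in place of $q$.

Let $\xi$ be the sum of all components, and let $\nu$ be its law. By (7), the norms of the components sum to at most $1/(2q)$.

**Step 2: Checkpoints and constants.** The *level* $j_t(e)$ of an active state is the least $j\ge1$ such that fewer than $m_j$ steps have been taken from $e$ before time $t$.

For $W\subsetneq\mathcal E$ and $\ell\ge1$, put $E=\mathcal E\setminus W$. The *checkpoints* of $(W,\ell)$ are the following times.

- $t_1$ is the first time at which every $e\in E$ has level greater than $\ell$.
- $t_{i+1}$ is the first time at which every $e\in E$ has level at least $j_{t_i}(e)+2$.

If such a time does not exist, or if by then some state of $W$ has level greater than $\ell$, this checkpoint and all later ones are $\infty$.

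Put $R_\ell=2^\ell\lceil3n2^k/\varepsilon'\rceil$. We claim that there is a computable $J$, depending only on $n,k,\varepsilon'$, such that no level exceeds $J$ up to the first time at which some pair $(W,\ell)$ has had $R_\ell$ checkpoints.

Indeed, the level vector starts at $(1,\dots,1)$, and each change adds one to a single coordinate. Given an infinite sequence of changes, let $W$ be the set of bounded coordinates and let $\ell$ bound them. Then all checkpoints of $(W,\ell)$ are finite. By König's lemma, the tree of sequences in which no pair has $R_\ell$ checkpoints is finite. Exhaustive search finds its height, and hence $J$.

Put $M=km_J$. Choose $\kappa=q^{-c_2}$, and then $\lambda=q^{-C}$, so that
$$\kappa\le\min\Bigl\{\frac1{200n^2},\ \frac\pi4,\ \frac1q,\ \frac{\varepsilon'}{2(M+1)}\Bigr\},\qquad \lambda\le\min\{\kappa^D/2,\ \lambda_J\}.$$
Since $m_J$ and $\lambda_J$ are fixed powers of $q$, the integers $c_2$ and $C$ can be computed independently of $q$ and $\eta$.

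For every pair $(W,\ell)$, draw an independent uniform index $I_{W,\ell}\in\{1,\dots,R_\ell\}$. Let $t^*$ be the first time at which the play is in $T$ or some pair reaches its checkpoint number $I_{W,\ell}$. At most $M$ steps from active states occur before $t^*$.

**Step 3: The adversary.** Fix $s$, $\sigma$ and an admissible pair $(\mu,\xi_0)$. We define a plan in the fault game. Its contexts are the priors $p$ that are absolutely continuous with respect to $\mu$, and $z_u(p)=U_\lambda(u,p)$. The terminal states are $T\cup\mathcal E$.

At a decision state, the challenge is the coalition's action and the outcome is the adversary's action. Choose $(y_\theta)$ within $\lambda$ of the infimum in (F2), and update $p$ by Bayes' rule.

At an inactive chance state, the challenge is the state named for a fault. The outcome distribution does not depend on $\theta$, and its probabilities are at least $\min(\eta,\pi/4)\ge\kappa$. The context is kept.

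By (F2) and Jensen's inequality, $X$ and all $X-z_u$ are $2\lambda$-excessive. By (T1) and (T2), the adversary can carry out the trimmed plan. It either makes the planned move, or uses a distribution that does not depend on $\theta$. At active states, update the context by Bayes' rule.

Draw $\theta\sim\mu$ independently of the components and indices. For a sum $\xi'$ of components, put
$$Q(\xi')=\theta^\circ+\tfrac{1-\eta}{\eta}(\xi_0+\xi').$$
Admissibility makes this a kernel. Call a component with index $(W,j)$ *dormant* while all states of $W$ have level at most $j$, and *awake* afterwards.

We compare two runs of the fault game. In both, the adversary behaves as above, and the coalition follows $\sigma$ on the ordinary history, without seeing named states or faults. The state named at a chance state $e$ is drawn at random:

- from $Q_e(\xi)$ in the *real* process;
- from $Q_e(\text{sum of the awake components})$ in the *ideal* process.

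Both processes continue in this way after $t^*$, so they do not depend on the indices.

Given $\theta$ and the components, the real process is a play of the original system with the fixed kernel
$$x=(1-\eta)\theta+\eta Q(\xi)=[\theta+\xi_0+\xi].$$
Named states and faults are then private randomness of the adversary, which can sample them after seeing each successor. The adversary could switch to a near-best reply at $t^*$. Writing $\sigma_t$ for the continuation of $\sigma$, we get
$$\mathbb E\,g_\sigma(s,x)\le\mathbb E_{\rm real}\bigl[\mathbf 1\{t^*<\infty\}\,g_{\sigma_{t^*}}(s_{t^*},x)\bigr].$$

A component with index $(W,j)$ affects only steps from $W$, and it is dormant during at most $km_j$ of them. In each, it changes the law of the named state by at most $n\rho_j/\eta\le nq\rho_j$ in total variation. By (7), the two processes can be coupled to agree forever with probability at least $1-\varepsilon'$. Thus
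$$\mathbb E\,g_\sigma(s,x)\le\mathbb E_{\rm ideal}\bigl[\mathbf 1\{t^*<\infty\}\,g_{\sigma_{t^*}}(s_{t^*},x)\bigr]+\varepsilon'. \tag{8}$$

From now on we use the ideal process. Let $\mathcal F_t$ record its history, including named states and faults, and the components awake at time $t$. The likelihood of a history is a function of $\theta$ times a function of those components. Hence, given $\mathcal F_t$:

- the law of $\theta$ is the current context $p_t$;
- the dormant components have their original laws;
- $\theta$ and the dormant components are mutually independent.

By (F2), a step from an active state increases $X$ by at most $\lambda$ in expectation. By Lemma 1 with $h=0$, each stretch between such steps increases it by at most $\kappa$. Checkpoints occur directly after steps from active states. Therefore
$$\mathbb E\bigl[\mathbf 1\{t^*<\infty\}\,U_\lambda(s_{t^*},p_{t^*})\bigr]\le U_\lambda(s,\mu)+(M+1)(\kappa+\lambda)\le U_\lambda(s,\mu)+\varepsilon'. \tag{9}$$

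**Step 4: Lowering the dimension.** Let $t=t_i$ be a finite checkpoint of $(W,\ell)$, and let $E=\mathcal E\setminus W$. For $j\ge\ell$, put $W_j=\{e\in\mathcal E:j_t(e)\le j\}$, so that $W_\ell=W$. Define
$$\zeta=\sum_{j>\ell}\zeta_{W_j,j},\qquad Y=(\theta_e+\zeta_e)_{e\in E},\qquad \xi^\flat=\xi-\zeta-\xi_{W,\ell}.$$
The component $\xi_{W,\ell}$ and all summands of $\zeta$ are dormant. So $\theta$, $\zeta$, $\xi_{W,\ell}$ and $\xi^\flat$ are independent given $\mathcal F_t$.

Let $\mu'$ and $p^Y$ be the laws of $\theta+\zeta$ and of $\theta$, given $(\mathcal F_t,Y)$. Fixing $Y$ confines $\theta+\zeta$ to a translate of $L_W$. The norm bound of Step 1 then shows that $(\mu',\xi_0+\xi^\flat)$ is $(L_W,1/\rho_\ell)$-admissible. The induction hypothesis gives
$$\mathbb E\bigl[g_{\sigma_t}(s_t,x)\mid\mathcal F_t,Y,\xi^\flat\bigr]\le U_{\lambda_\ell}(s_t,\mu')+\varepsilon'\le U_{\lambda_\ell}(s_t,p^Y)+2\varepsilon'.$$
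The second inequality uses (F1) and $n|\zeta|/\lambda_\ell\le2n\rho_\ell^{K-C'}\le\varepsilon'$.

Put $\Phi(p)=\sum_uU_{\lambda_\ell}(u,p)\in[0,n]$. The cost of disclosing $Y$ is at most
$$\Gamma_i=\mathbb E[\Phi(p^Y)\mid\mathcal F_t]-\Phi(p_t),$$
because each summand of $\Phi$ contributes a nonnegative amount by Jensen's inequality. Set $\Gamma_i=0$ if $t_i=\infty$. For $\ell\le J$ we have $\lambda\le\lambda_\ell$, and so
$$\mathbb E\bigl[g_{\sigma_t}(s_t,x)\mid\mathcal F_t\bigr]\le U_\lambda(s_t,p_t)+\Gamma_i+2\varepsilon'. \tag{10}$$

**Step 5: Most disclosures are cheap.** We show that every pair $(W,\ell)$ satisfies
$$\sum_i\mathbb E\,\Gamma_i\le3n. \tag{11}$$

First we bound what $Y$ reveals. Fix $t=t_i$ and $\Delta\in L$, and let $\Pi_j$ be the orthogonal projection onto $L_{W_j}$. Then
$$\Delta=\Pi_\ell\Delta+\sum_{j>\ell}(\Pi_j-\Pi_{j-1})\Delta.$$
The first term vanishes on $E$. The $j$-th term lies in $L_{W_j}$, and by (6) its norm is at most $c_L\sum_{e:\,j_t(e)\ge j}|\Delta_e|$.

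Shifting a uniform distribution on a ball of radius $\rho$ by a vector $v$ within its subspace changes it by at most $n|v|/\rho$ in total variation. Apply this to each mask, and use $\sum_{j\le j'}1/\rho_j\le2/\rho_{j'}$. Two values of $\theta$ that differ by $\Delta$ thus give laws of $Y$ at distance at most
$$2nc_L\sum_{e\in E}\frac{|\Delta_e|}{\rho_{j_t(e)}}. \tag{12}$$

Define $Y^*$ like $Y$, but with fresh copies of the masks that are independent of the whole process. Given $\mathcal F_t$, the pairs $(\theta,Y)$ and $(\theta,Y^*)$ have the same law. So $\Gamma_i$ can be computed with $Y^*$.

Put $t'=t_{i+1}$, and let $p^*$ be the law of $\theta$ given $(\mathcal F_{t'},Y^*)$. When $t'=\infty$, we condition on $\mathcal F_\infty$, and $p_\infty$ denotes the corresponding posterior. Jensen's inequality and (F1) give
$$\Gamma_i\le\mathbb E\bigl[\Phi(p_{t'})-\Phi(p_t)+n\,\mathrm{TV}(p^*,p_{t'})\mid\mathcal F_t\bigr].$$
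Sum over $i$ and take expectations. The differences of $\Phi$ telescope to at most $n$. The event $t_i<\infty=t_{i+1}$ occurs for at most one $i$, so its total variation term contributes at most $n$.

It remains to treat the case $t'<\infty$. Given $\mathcal F_{t'}$, the expectation of $\mathrm{TV}(p^*,p_{t'})$ is the distance between the joint law of $(\theta,Y^*)$ and the product of its marginals. By convexity, it is at most the mean of (12) for $\Delta=\theta-\theta'$, where $\theta$ and $\theta'$ are independent draws from $p_{t'}$.

Given $\theta$, draw the successive outcomes at each state $e$ in advance. They are independent and identically distributed. Let $\hat\theta_{e,j}$ be the frequency vector on $O_e$ of the first $m_{j+1}$ outcomes, divided by $1-\eta$. Then
$$\mathbb E|\theta_e-\hat\theta_{e,j}|\le2m_{j+1}^{-1/2}.$$
For $e\in E$ and $j=j_t(e)$, this estimate is known at time $t'$, because $e$ then has level at least $j+2$. By the triangle inequality,
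$$\mathbb E\bigl[|\theta_e-\theta'_e|\mid\mathcal F_{t'}\bigr]\le2\,\mathbb E\bigl[|\theta_e-\hat\theta_{e,j}|\mid\mathcal F_{t'}\bigr].$$
Each pair $(e,j)$ occurs for at most one $i$. The remaining total variation distances therefore have expected sum at most
$$8knc_L\sum_j\frac{m_{j+1}^{-1/2}}{\rho_j}=8knc_L\sum_jm_j^{2-K/2}\le1,$$
by $K\ge6$ and (7). They contribute at most $n$, which proves (11).

**Step 6: Collecting the errors.** The indices are independent of the ideal process. By (11), the expected disclosure cost at $t^*$ is at most
$$\sum_{W,\ell}\frac{3n}{R_\ell}\le\varepsilon'.$$
If the play stops in $T$, then both $g$ and $U_\lambda$ equal $1$. If it stops at a checkpoint, then $\ell\le J$ and (10) applies. Combining (8), (9) and (10) gives
$$\mathbb E\,g_\sigma(s,x)\le U_\lambda(s,\mu)+5\varepsilon'=U_{q^{-C}}(s,\mu)+\varepsilon.\qquad∎$$
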